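# Bounded-Memory Momentum Cannot Accelerate Gradient Hard Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient hard thresholding solves sparsity- and rank-constrained problems with restricted condition number $\kappa$ in $O(\kappa\log(1/\epsilon))$ iterations. Momentum is often added in the hope of reducing $\kappa$ to $\sqrt\kappa$, at least for quadratic losses and a generous sparsity level $k$. We ask whether any constant momentum coefficients achieve this, and show that none do. The heavy-ball method of Zhou, Yuan and Feng diverges for every $\kappa\ge34$ and every $k$, contrary to its published guarantee. Every other tuning of heavy-ball or Nesterov momentum, started from zero, either has rate no better than $1-400/\kappa$ or admits no uniform convergence bound. More generally, every fixed linear combination of the last $p$ iterates and gradients either has rate no better than $1-\mathrm{polylog}(\kappa)/\kappa$ or can diverge exponentially, for all large $k$. The hard instances are noiseless strongly convex quadratics, on which momentum is optimal in the absence of thresholding.

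## 1 Introduction

This paper concerns the constrained problem

$$\min_x f(x)\quad\text{s.t.}\quad \|x\|_0\le k\ \text{ or }\ \mathrm{rank}(x)\le k.\tag{1}$$

The aim is to approach a target $x^*$ of sparsity or rank $k^*\le k$. Hard thresholding methods follow each gradient step by a projection $\Phi_k$ onto the constraint set. Zhou, Yuan and Feng [1] count these projections as a separate cost, since each may require an SVD. Their Theorem 3 states that a heavy-ball method, AHSG-HT, needs only $O(\sqrt\kappa\log(1/\epsilon))$ of them on quadratics once $k\ge(1+16\kappa)k^*$.

The underlying intuition is that $\Phi_k$ barely increases the distance to $x^*$ when $k\gg k^*$. This suggests a question: *with $k/k^*$ as large as we like, is there any momentum rule whose acceleration survives thresholding?*

Table 1: Worst-case rates. Theorems 1–4 cover both constraints in (1).

| Method | Objective | Conclusion | Source |
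|---|---|---|---|
| Plain hard thresholding | general | $1-\Omega(1/\kappa)$ | [2, 3] |
| Heavy ball, no thresholding | non-quadratic | no acceleration | [9, 10] |
| AHSG-HT | quadratic | $1-\Omega(1/\sqrt\kappa)$ claimed | [1] |
| AHSG-HT | quadratic | diverges | Theorem 1 |
| Two-step momentum, any tuning | quadratic | at best $1-400/\kappa$ | Theorem 2 |
| Any $p$-step method, $p$ fixed | quadratic | at best $1-\mathrm{polylog}(\kappa)/\kappa$ | Theorem 3 |
| Averaging over $p\le\sqrt\kappa/2$ steps | quadratic | $1-\Omega(p/\kappa)$ | Theorem 4 |

**Hard thresholding with momentum.** Khanna and Kyrillidis [4] prove linear convergence with Nesterov momentum when $\kappa$ is close to one. They leave open how thresholding interacts with momentum methods in general. Heavy-ball variants have been analyzed under restricted isometry conditions [5], and with adaptive tuning [6]. For general nonconvex constraints, convergence to stationary points is known for momentum below $1/2$ [7]. The accelerated bound in [1] relies on replacing the norm of the heavy-ball iteration matrix by its spectral radius, in their inequality (20). That matrix contains an identity block, so its norm is at least one. We show that the conclusion itself fails.

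**Limits of momentum.** Lessard, Recht and Packard [8] found a smooth strongly convex function on which Polyak's tuning cycles. Goujaud, Taylor and Dieuleveut [9] proved that every heavy-ball tuning is either slow or cycles; see [10] for dimension one. This dichotomy is the closest precedent for ours, and we borrow their idea of seeking orbits with cyclic symmetry. Their obstruction requires a non-quadratic objective and does not affect Nesterov's method, which also stays accelerated under convex constraints [11].

**Overview of our approach.** When a coordinate moving toward zero is thresholded, the momentum term reads the jump as velocity. The coordinate then emerges on the other side faster than it arrived. If the coordinates take turns, each returning coordinate evicts the next. We show that every accelerated method has weakly damped oscillations, and that these jumps can be arranged to overcome the damping.

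**Highlight of results and contribution.**

*On classical momentum.* No tuning gains more than a constant factor. With momentum near one, heavy-ball and Nesterov thresholding are slower in the worst case than plain thresholding.

*On general methods.* No bounded memory gives a polynomial speed-up. The coefficients may have arbitrary signs and sizes.

*On the role of memory.* A memory of length $p$ does gain a factor of order $p$, so the restriction on memory cannot be removed.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm. The operator $\Phi_k$ keeps the $k$ entries of largest magnitude, or the $k$ largest singular values. Let $0<\mu<L$ and $\kappa=L/\mu$.

**Definition 1** (Noiseless quadratics). *The class $\mathcal Q$ consists of the functions $f(x)=\frac12\langle x-x^*,H(x-x^*)\rangle$ with $\mu I\preceq H\preceq LI$, in any finite dimension.*

Such functions are restricted strongly convex and smooth at every level. Appending two idle coordinates of curvatures $\mu$ and $L$ makes the restricted condition number exactly $\kappa$. In the finite-sum model of [1], take every summand equal to $f$. Then all mini-batch gradients are exact and the statistical error is zero.

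We state the negative results for vectors. For matrices, apply $f$ to the diagonal and add $\mu/2$ times the squared norm of the off-diagonal part. The iterates stay diagonal and coincide with the vector iterates. None of our constructions depends on tie-breaking.

**Definition 2** ($p$-step method). *A $p$-step method iterates*

$$x^t=\Phi_k(z^t),\qquad z^t=\sum_{j=1}^p\big(a_jx^{t-j}-b_j\nabla f(x^{t-j})\big),\qquad\sum_{j=1}^pa_j=1,$$

*with real coefficients that may depend on $\mu$ and $L$. Its roots at curvature $\lambda$ are the numbers $\zeta_j$ in*

$$D_\lambda(w):=1-\sum_{j=1}^p(a_j-\lambda b_j)w^j=\prod_{j=1}^p(1-\zeta_jw).$$

*Its linear rate is the largest modulus of a root over $\lambda\in[\mu,L]$.*

This is a thresholded version of the stationary methods studied in [12]. On quadratics it includes gradients taken at extrapolated points. The linear rate is the worst-case rate when thresholding is inactive, so the thresholded method can do no better.

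## 3 Hard Thresholding with Classical Momentum

### 3.1 The Two-Step Algorithms

For $\eta>0$, $0\le\nu<1$ and $\gamma\ge0$, consider

$$x^{t+1}=\Phi_k\Big(x^t+\nu(x^t-x^{t-1})-\eta\nabla f\big(x^t+\gamma(x^t-x^{t-1})\big)\Big).\tag{2}$$

Heavy ball has $\gamma=0$ and Nesterov momentum has $\gamma=\nu$. AHSG-HT is heavy ball with Polyak's tuning $\eta=4/(\sqrt L+\sqrt\mu)^2$ and $\nu=\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^2$.

### 3.2 Divergence Analysis

**Theorem 1.** *Let $\kappa\ge34$, so that Polyak's tuning has $2\nu>1$. For every $k\ge1$ there are $f\in\mathcal Q$ on $\mathbb R^{2k}$ with $x^*=0$, and a nonzero $k$-sparse point $x^0=x^{-1}$, for which AHSG-HT satisfies*

$$\|x^t\|=(2\nu)^{t/2}\|x^0\|.$$

*With the same Hessian and any other $x^*$, the method diverges exponentially from every sufficiently large multiple of $x^0$.*

The proof is in Appendix B.1. This disproves Theorem 3 and Corollary 2 of [1]. It does not concern their results without momentum.

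### 3.3 Analysis of Arbitrary Tunings

Neither retuning nor the customary start at zero restores acceleration.

**Theorem 2.** *Let $\kappa\ge4000$ and run (2) from $x^0=x^{-1}=0$. Put $\delta=400/\kappa$. If $\gamma\le1$, one may instead put $\delta=\min\{400,10^5(1-\nu)\}/\kappa$. At least one of the following holds.*

*(a) There is $\lambda\in[\mu,L]$ such that, for $f=\frac\lambda2\|x-x^*\|^2$ and every nonzero $k$-sparse $x^*$,*
$$\limsup_t\|x^t-x^*\|^{1/t}>1-\delta.$$

*(b) There are $k^*$ and $c>0$ such that, for every sufficiently large $k$ and every $T\ge T_0(k)$, some $f\in\mathcal Q$ with $0<\|x^*\|_0\le k^*$ gives*
$$\|x^T-x^*\|\ge c\sqrt k\,\|x^*\|.$$

The proof is in Appendix B.2. In case (b), enlarging $k$ only raises the lower bound. Either case implies the following.

**Corollary 1.** *For $\kappa\ge4000$, no tuning of (2) started at zero guarantees $\|x^T-x^*\|\le C(1-400/\kappa)^T\|x^*\|$ on $\mathcal Q$ whenever $k\ge\Gamma\|x^*\|_0$, however $C$ and $\Gamma$ depend on $\kappa$.*

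## 4 Acceleration via Longer Memory

One might hope that a few additional momentum terms could filter out the jumps. Our main result shows that they cannot.

**Theorem 3.** *For every $p$ there is $\kappa_0(p)$ with the following property. Suppose $\kappa\ge\kappa_0(p)$ and a $p$-step method has linear rate at most*

$$1-\frac{(\log\kappa)^{400p^2}}{\kappa}.$$

*Then there is $\rho>1$ such that, for every sufficiently large $k$, some $f\in\mathcal Q$ with $x^*=0$ and some nonzero $k$-sparse points $x^{1-p},\dots,x^0$ give $\|x^t\|=\rho^t\|x^0\|$ for all $t$.*

The proof is in Appendix C.1; the exponent is not optimized. A method violating the hypothesis is already slow in dimension one, which yields the next statement.

**Corollary 2.** *Fix $p$ and $\alpha<1$. No family of $p$-step methods has hard thresholding complexity $O(\kappa^\alpha\log(1/\epsilon))$ on $\mathcal Q$ from arbitrary $k$-sparse initial points, however large $k/k^*$ is required to be.*

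To see that $p$ must be restricted, we truncate the averaging used in accelerated schemes such as [13] to a window. For $1\le p\le\sqrt\kappa/2$, define $\delta\in(0,1)$ by

$$\kappa\delta=\sum_{j=0}^pq_j,\qquad q_j=(1-\delta)^j\Big(1-\frac j{p+1}\Big),$$

and iterate

$$y^t=\frac{(1-\delta)x^{t-1}+\sum_{j=1}^pq_jx^{t-j}}{(\kappa-1)\delta},\qquad x^t=\Phi_k\Big((1-\delta)x^{t-1}+\delta y^t-\frac\delta\mu\nabla f(y^t)\Big).\tag{3}$$

The weights in $y^t$ sum to one, so on quadratics this is a $p$-step method.

**Theorem 4.** *Let $f$ be quadratic with Hessian $H$ and $\nabla f(x^*)=0$, where $x^*$ has sparsity or rank at most $k^*$. Suppose $\mu\|x\|^2\le\langle x,Hx\rangle\le L\|x\|^2$ up to sparsity or rank $(p+1)k+k^*$, and $k\ge(1+64\kappa^2/p^2)k^*$. From feasible initial points, (3) satisfies*

$$\|x^T-x^*\|^2\le8p^2\Big(1-\frac p{4\kappa}\Big)^T\max_{0\le j<p}\|x^{-j}-x^*\|^2.$$

The proof is in Appendix C.2.

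## 5 Examples

**Heavy ball.** Take $f=\frac12\|x\|^2$ on $\mathbb R^3$, with $k=2$, $\eta=5/9$ and $\nu=8/9$. Then $z^{t+1}=\frac43x^t-\frac89x^{t-1}$, a convergent recursion without thresholding. From $x^{-1}=(0,3,4)$ and $x^0=(3,4,0)$ we obtain, with discarded entries in brackets,

$$z^1=\big(4,[\tfrac83],-\tfrac{32}9\big),\quad z^2=\big([\tfrac83],-\tfrac{32}9,-\tfrac{128}{27}\big),\quad z^3=\big(-\tfrac{32}9,-\tfrac{128}{27},[-\tfrac{256}{81}]\big).$$

Thus $(x^2,x^3)=-\frac{32}{27}(x^{-1},x^0)$, and the method diverges on a perfectly conditioned function.

**Nesterov momentum.** Take $\eta=1/L$ and any $\gamma=\nu\in[0.99,1)$. Lemma 2 below, with $d=7$ and $r=\frac{2\nu}{1+\nu}\cos\frac\pi8$, gives divergence on $\frac\lambda2\|x\|^2$ with $k=6$ and $\lambda=(1-r^2/\nu)L\approx0.146L$.

## 6 Conclusions

Hard thresholding is incompatible with acceleration by constant coefficients and bounded memory, even on noiseless quadratics with an arbitrarily relaxed constraint. The results do not cover restarts, varying coefficients, or buffers that accumulate the whole history. We have not determined whether Theorem 3 holds without logarithms, or from the zero start, as Theorem 2 does.

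# Supplementary Material

## A Auxiliary Lemmas

The lemmas below are proved in Appendix D. The first two concern the forced iteration

$$z^t=M_0x^{t-1}+M_1x^{t-2}+u^t,\qquad x^t=\Phi_k(z^t),\qquad t\ge1.\tag{4}$$

For $\rho>1$, call a run with supports $S_t$ *$\rho$-robust* if there are $c,C>0$ such that:

1. $\|z^t\|\le C\rho^t$, and every kept entry of $z^t$ exceeds every discarded entry in magnitude by at least $c\rho^t$.
2. The unforced linear recursion obtained by replacing $\Phi_k$ with projection onto $S_t$ expands any state by at most $C\rho^{t-t'}$ between times $t'\le t$.

**Lemma 1.** *For a $\rho$-robust run with input $\bar u$ there is $\epsilon_0>0$ such that the following holds for every $T$. If $\sum_{t\le T}\rho^{-t}\|u^t-\bar u^t\|\le\epsilon_0$, then up to time $T$ the run with input $u$ and the same initial pair has the same supports and satisfies property 1 with constants $c/2$ and $2C$.*

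**Lemma 2.** *Let $d\ge3$, $\omega=\pi/(d+1)$ and $\rho=r(2\cos\omega)^{1/d}>1$. On $\mathbb R^d$ with $k=d-1$, $M_0=2r\cos\omega\,I$ and $M_1=-r^2I$, iteration (4) has an unforced $\rho$-robust run.*

For (2), let $c_t(\lambda)$ be the scalar iterates on $\frac\lambda2x^2$ from $c_0=c_{-1}=1$. Put $\phi_t=c_t+\gamma(c_t-c_{t-1})$.

**Lemma 3.** *Suppose (2) has linear rate below one, and let $\rho>1$. As $\lambda$ ranges over a dense subset of $(\mu,L)$, the sequences $(\phi_t(\lambda))_{t\ge0}$ have dense span in the sequence space with norm $\sum_t\rho^{-t}|u_t|$.*

The next lemma adapts the variational argument of Bang [14] and Nazarov [15].

**Lemma 4.** *Let $d$ be even, $\max\{2,\log^2d\}\le J\le d/4$, and $\omega_j=(2j+1)\pi/d$. For any reals $y_1,\dots,y_{d-1}$ there are $\xi_j\in[-1,1]$ such that*

$$\Big|y_t+\sum_{j=J}^{2J-1}\xi_j\sin\omega_jt\Big|\ge\frac{cJ^{3/2}}d\qquad(1\le t<d),$$

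*where $c>0$ is absolute.*

**Lemma 5** (see [3] for the sharp constant). *If $x=\Phi_k(z)$ and $x^*$ has sparsity or rank at most $k^*<k$, then $\langle x-z,x-x^*\rangle\le\sqrt{k^*/(k-k^*)}\,\|x-x^*\|^2$.*

## B Proofs for Section 3

### B.1 Proof of Theorem 1

Let $W=\begin{pmatrix}1&1\\1&-1\end{pmatrix}$ and $H=\frac{L+\mu}2I-\frac{L-\mu}{2\sqrt2}W$, whose eigenvalues are $\mu$ and $L$. Put $\rho=\sqrt{2\nu}\in(1,\sqrt2)$. Polyak's tuning gives $(1+\nu)I-\eta H=\rho W$. For $k=1$ and $x^*=0$, the vectors $v^t=\rho^{-t}x^t$ therefore obey

$$v^{t+1}=\Phi_1(Wv^t-\tfrac12v^{t-1}).$$

From $x^0=x^{-1}=e_1$, the arguments of $\Phi_1$ are successively

$$(1-\tfrac\rho2,1),\quad(\tfrac12,-1),\quad(-1,\tfrac12),\quad(-1,-\tfrac12),\quad(-\tfrac12,-1).$$

Hence $v^1,\dots,v^5=e_2,-e_2,-e_1,-e_1,-e_2$. So $(v^4,v^5)=-(v^0,v^1)$ and $\|x^t\|=\rho^t$. For general $k$, take $k$ identical copies.

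This run is $\rho$-robust. Its gap is at least $\rho^t/2$. Also $S_{t+1}\cap S_{t-1}=\emptyset$, so after two steps the recursion with prescribed supports multiplies norms by exactly $\rho$ per step. A nonzero $x^*$ adds the constant input $\eta Hx^*$. After rescaling a sufficiently large initial point, this input is small enough for Lemma 1. ∎

### B.2 Proof of Theorem 2

Here $D_\lambda(w)=1-mw+qw^2$, with $q=\nu-\gamma\eta\lambda$ and $m=1+q-\eta\lambda$.

Suppose some root has $|\zeta_1|>1-\delta$. On $\frac\lambda2\|x-x^*\|^2$ thresholding is inactive and $x^t-x^*=-c_tx^*$. Moreover $c_t-\zeta_2c_{t-1}=\zeta_1^t(1-\zeta_2)$, and $\zeta_2\ne1$ since $D_\lambda(1)=\eta\lambda$. Thus (a) holds. Assume from now on that the linear rate is at most $1-\delta$.

**Step 1: the damping is weak.** Put $\theta=1-\nu$ and $a=\eta L$. At $\lambda=\mu$ we have $\eta\mu=|1-\zeta_1||1-\zeta_2|\ge\delta^2$, and

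$$\theta\le1-\zeta_1\zeta_2\le|1-\zeta_1|+|1-\zeta_2|\le\frac{2a}{\kappa\delta}.$$

Also $D_L(-1)>0$ gives $(1+2\gamma)a<4$. We claim that some integer $d\ge16$ satisfies

$$\theta d\le0.32,\qquad\gamma\le d/30,\qquad a/\kappa<1/d^2,\qquad12/d^2<a.\tag{5}$$

If $\kappa\delta=400$, take $d=\lceil60/a\rceil<64/a$ and use $a\kappa\ge400^2$. If $\gamma\le1$ and $\kappa\delta=10^5\theta$, then $\theta^2\le2a/10^5$. In that case take $d=\lceil60/\sqrt a\rceil<62/\sqrt a$ and use $\kappa>62^2$.

**Step 2: a growing run.** Let $\eta\lambda$ range over $[1/d^2,12/d^2]$. By (5), $\lambda\in(\mu,L)$ and $0<1-q\le0.72/d$. With $r=\sqrt q$ and $\omega=\pi/(d+1)$,

$$m-2r\cos\omega=(1-r)^2+4r\sin^2(\omega/2)-\eta\lambda.$$

The first two terms sum to a value between $4r/(d+1)^2>1/d^2$ and $(1+\pi^2)/d^2$. So the expression vanishes at some $\lambda$, which we fix. Since $r^d\ge0.64$ and $2\cos\omega>1.9$, Lemma 2 gives a $\rho$-robust run on $\frac\lambda2\|x\|^2$.

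The same run arises from the zero initial pair with input $\bar u^1=M_0x^0+M_1x^{-1}$, $\bar u^2=M_1x^0$, and $\bar u^t=0$ afterwards. Let $\epsilon_0$ be given by Lemma 1.

**Step 3: the target supplies the input.** Each $c_t$ is a polynomial of degree $t$, so only countably many curvatures have $c_t=1$ for some $t\ge1$. By Lemma 3 we can choose $\lambda_1,\dots,\lambda_\ell\in(\mu,L)$ outside that set, and columns $A_j\in\mathbb R^d$, such that

$$\sum_{t\ge1}\rho^{-t}\Big\|\eta\sum_jA_j\phi_{t-1}(\lambda_j)-\bar u^t\Big\|\le\epsilon_0/2.$$

Since $c_t(\lambda_j)\to0$, we have $\beta:=\inf_{t\ge1,j}|1-c_t(\lambda_j)|>0$.

Set $k^*=\ell+d$. Given a large $k$, append fewer than $d$ zero columns, with curvature $\lambda_1$, so that the enlarged $\ell$ satisfies $k=N(d-1)+\ell$. Use variables $x_{(1)},\dots,x_{(N)}\in\mathbb R^d$ and $y\in\mathbb R^\ell$, write $e=y-\epsilon^{-1}\mathbf 1$, and define

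$$f=\frac\lambda2\sum_i\|x_{(i)}\|^2+\frac\epsilon{\sqrt N}\sum_i\langle x_{(i)},Ae\rangle+\frac12\sum_j\lambda_je_j^2,\qquad\epsilon=\tau\sqrt N\rho^{-T}.$$

The constant $\tau>0$ is fixed below. The coupling has norm at most $\epsilon\|A\|$, so $f\in\mathcal Q$ for large $T$. Its minimizer is $x^*=(0,\epsilon^{-1}\mathbf 1)$.

Consider the provisional run from zero that keeps all of $y$ and the top $d-1$ entries of each copy. Every copy equals $v^t/\sqrt N$, where $v^t$ follows (4) with input

$$u^t=-\eta\epsilon A\big((1+\gamma)e^{t-1}-\gamma e^{t-2}\big).$$

As long as $\|v^{t'}\|\le2C\rho^{t'}$ for all $t'<t$, the stable linear recursions for the $e_j$ give

$$e_j^t=-c_t(\lambda_j)/\epsilon+O(\epsilon\rho^t),\qquad u^t=\eta\sum_jA_j\phi_{t-1}(\lambda_j)+O(\epsilon^2\rho^t),$$

with constants independent of $N$ and $T$. For fixed $N$ we have $T\epsilon^2\to0$. So for large $T$, Lemma 1 carries this induction up to time $T$.

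Since also $\epsilon^2\rho^T\to0$, for $1\le t\le T$ we get

$$|y_j^t|\ge\frac\beta{2\epsilon}=\frac{\beta\rho^T}{2\tau\sqrt N}.$$

For $\tau<\beta/(4C)$, this exceeds every entry of every copy before thresholding. The copies are identical and have a strict gap, so the provisional run is the true run of (2). Finally $\|x^T-x^*\|\ge\|v^T\|\ge c\rho^T/2$, while $\|x^*\|\le\sqrt{k^*}\rho^T/(\tau\sqrt N)$. As $N\ge k/(2d)$ for large $k$, (b) follows. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 3

Asymptotic notation refers to $\kappa\to\infty$ with $p$ fixed, uniformly over methods. Put

$$\delta=(\log\kappa)^{400p^2}/\kappa,\qquad\sigma=\lceil p\log\kappa\rceil,\qquad J=\sigma^8,\qquad P=D_\mu,\qquad Q=D_L.$$

The polynomials $D_\lambda$ are exactly the convex combinations of $P$ and $Q$. Since $D_\lambda(1)=\lambda\sum_jb_j\ne0$, we have $Q(1)/P(1)=\kappa$.

**Step 1: acceleration forces a second-order scale.** Every root satisfies $\delta\le|1-\zeta|\le2$. Summing over the $p$ roots at each endpoint, define

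$$F(x)=\sum_{\zeta\text{ at }L}\log\max\{x,|1-\zeta|\}-\sum_{\zeta\text{ at }\mu}\log\max\{x,|1-\zeta|\}.$$

Then $F(\delta)=\log\kappa$ and $F(2)=0$. Restrict $F$ to the interval from $\delta$ to its first zero, where $F\ge0$. The numbers $|1-\zeta|$ cut this interval into at most $2p+1$ pieces. On each piece, $F$ is affine in $\log(1/x)$ with slope $n_P-n_Q\le p$, where $n_P$ and $n_Q$ count the roots within distance $x$ of $1$.

Pieces of slope at most one contribute at most $\log(2/\delta)$ to the total rise $\log\kappa$. Hence some piece $[\epsilon_1,\epsilon_2]$ has $n_P-n_Q\ge2$ and

$$\epsilon_2/\epsilon_1\ge(\kappa\delta/2)^{1/(p(2p+1))}\ge\sigma^{100}.$$

Let $d$ be the least even integer that is at least $\sigma^{50}/\epsilon_2$. Then $\sigma^{50}/2\le d\le\kappa$.

Take $\operatorname{Re}v\ge0$ and $1/d\le|v|\le20J/d$. A root with $|1-\zeta|\le\epsilon_1$ gives $1-\zeta e^{-v}=v(1+O(|v|+\epsilon_1/|v|))$. Any other root gives $(1-\zeta)(1+O(|v|/\epsilon_2))$. Therefore

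$$P(e^{-v})=c_Pv^{n_P}(1+O(\sigma^{-42})),\qquad Q(e^{-v})=c_Qv^{n_Q}(1+O(\sigma^{-42})),\tag{6}$$

where $c_P,c_Q\in(0,2^p]$ by conjugate symmetry.

In fact $n_P=n_Q+2$. Otherwise, along $|v|=1/d$ with $0\le\arg v\le\pi/2$, the argument of $P/Q$ passes through $\pi$. Some $D_\lambda$ then vanishes in the closed unit disc, contradicting the linear rate. Finally, $F(\epsilon_2)\ge0$ gives $c_P/c_Q\le\epsilon_2^{-2}$. In particular $P/Q=o(1)$ throughout the range of (6).

**Step 2: travelling waves.** Put $s=\sigma/d$ and $\rho=e^s$. For $0\le j<d/2$, put

$$\omega_j=(2j+1)\pi/d,\qquad v_j=s+i\omega_j,\qquad w_j=e^{-v_j}.$$

We will choose numbers $g_j$, each a convex combination of at most three values $1/D_\lambda(w_j)$. Given such a choice, set

$$G(t)=\frac2d\operatorname{Re}\sum_jg_je^{i\omega_jt},\qquad\text{so that }G(t+d)=-G(t).$$

Let $H_j$ be a real symmetric matrix, of size at most three, whose eigenvalues are the chosen curvatures and whose spectral weights at $e_1$ are the chosen weights. Substituting $H_j$ for $\lambda$ gives $D_{H_j}(w_j)^{-1}e_1=(g_j,Y_j)$. Here $\|Y_j\|^2$ is the weighted variance of the chosen values.

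Regard the direct sum of the corresponding complex spaces as a real space, with inner product $\frac2d\operatorname{Re}\langle\cdot,\cdot\rangle$. Then $H=\bigoplus_jH_j$ is symmetric with spectrum in $[\mu,L]$. The first components $X_j$ of the blocks give $d$ orthonormal *ring coordinates*

$$x_l=\frac2d\operatorname{Re}\sum_jX_je^{-i\omega_jl},\qquad0\le l<d.$$

The other components form the *reservoir*, whose orthonormal basis is chosen in Step 4.

For $t\in\mathbb Z$, let $x^t$ have blocks $w_j^{-t}(g_j,Y_j)$, and compute $z^t$ by Definition 2 with $f=\frac12\langle x,Hx\rangle$. The ring coordinates are $x_l^t=\rho^tG(t-l)$. The blocks of $x^t-z^t$ are $w_j^{-t}e_1$. Thus $x^t-z^t$ equals $\pm\rho^t$ in the ring coordinate $l\equiv t\pmod d$ and vanishes elsewhere.

Consequently $x^t$ is obtained from $z^t$ by deleting its unique smallest entry, provided that

$$G(0)=0,\qquad|G(t)|>1\quad(1\le t<d),\tag{7}$$

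and all reservoir coordinates of $\rho^{-t}x^t$ exceed one in magnitude.

**Step 3: achieving (7).** Start with $g_j=1/Q(w_j)$ for all $j$. Write $1/Q(w)=\sum_th_tw^t$, so that $\sum_t|h_t|\le\delta^{-p}\le e^\sigma$. Then $G(0)=\sum_{l\ge0}(-e^{-\sigma})^lh_{ld}$, and $|G(0)|\le2$. We make three adjustments.

*First, create room in the band $J\le j<2J$.* Drop the index $j$, and put

$$\beta_\pm=\omega^2-s^2\pm2s\omega>0,\qquad\tau_\pm=\beta_\pm c_P/c_Q=O(\sigma^{-84}),\qquad Z=2s\omega c_Pv^{n_Q}.$$

We have $v^2+\beta_\pm=2s\omega(i\pm1)$ and $\omega/s=O(\sigma^7)$. So at $\lambda_\pm=\mu+\tau_\pm(L-\mu)$, estimate (6) gives

$$D_{\lambda_\pm}(w)=(1-\tau_\pm)P(w)+\tau_\pm Q(w)=Z(i\pm1+o(1)),\qquad Z/Q(w)=o(1).$$

Consider the triangle with vertices $1/Q(w)$ and $1/D_{\lambda_\pm}(w)$. After multiplication by $Z$, its vertices tend to $0$ and $(\pm1-i)/2$. So the rescaled triangle contains the disc of radius $1/7$ about $-i/3$.

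Put $R=d^2/\sigma^{11}$. Since $|Z|=O(\sigma^9/d^2)$, we have $R|Z|=o(1)$. Shrinking toward the first vertex shows that the original triangle contains a disc of radius $2R$, centred within $5R$ of $1/Q(w)$. Move $g_j$ to this centre. After doing so throughout the band,

$$|G(0)|\le2+10JR/d=O(d/\sigma^3).$$

*Second, make $G(0)=0$.* At $j=0$ we have $\arg v_j=o(1)$. At the frequency nearest $s\tan(3\pi/(4n_P))$ we have $n_P\arg v_j=3\pi/4+o(1)$. Both indices lie below $J$, and both have $|v_j|\le3s$. By (6) and $n_P\ge2$, the numbers $\operatorname{Re}(1/P(w_j)-1/Q(w_j))$ at these two indices have opposite signs and magnitude $\Omega(s^{-2})$.

Moving one of these $g_j$ from $1/Q(w_j)$ toward $1/P(w_j)$ can therefore shift $G(0)$ by $\Omega(d/\sigma^2)$ in either direction. Stop when $G(0)=0$.

*Third, move the other values away from zero.* In the band, replace $g_j$ by $g_j-iR\xi_j$ with $|\xi_j|\le1$. This stays inside the triangle. It adds $\frac{2R}d\sum_j\xi_j\sin\omega_jt$ to $G(t)$, and so preserves $G(0)=0$. By Lemma 4, a suitable choice gives

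$$|G(t)|\ge2cRJ^{3/2}/d^2=2c\sigma>1\qquad(1\le t<d).$$

**Step 4: the reservoir and the level $k$.** Only $J+1$ blocks were modified, so the reservoir has dimension $n=O(J)$. In the band, $g_j$ is at distance at least $R$ from every vertex of its triangle, so $\|Y_j\|\ge R$. The reservoir part of $\rho^{-t}x^t$ thus has norm at least $R/\sqrt d$, and takes at most $d$ values up to sign.

In a uniformly random orthonormal basis, a given coordinate of such a vector lies in $[-1,1]$ with probability $O(\sqrt{nd}/R)$. The union bound over $n$ coordinates and $d$ times is

$$O\big((nd)^{3/2}/R\big)=O(\sigma^{23}/\sqrt d)=o(1).$$

So a suitable basis exists, and $x^t$ is a run at level $k_0=d-1+n$. Its block form shows that $\|x^t\|=\rho^t\|x^0\|$.

Adding one idle reservoir direction before choosing the basis gives level $k_0+1$ as well. In both constructions the discarded entry has magnitude $\rho^t$ and all others are larger. Direct sums of them are therefore runs too, and these cover every $k\ge k_0^2$. ∎

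### C.2 Proof of Theorem 4

The equation for $\delta$ has a unique solution by monotonicity, and $\delta\le(p+2)/(2\kappa)$. Hence $(1-\delta)^p\ge5/8$, which gives $\delta\ge p/(4\kappa)$.

Put $r=1-\delta$, $e^t=x^t-x^*$ and $S=(H-\mu I)/(L-\mu)$. Then (3) reads

$$x^t-z^t=(I-S)(e^t-re^{t-1})+S\sum_{j=0}^pq_je^{t-j}.$$

Let $v^t=r^{-t}e^t$ for $1-p\le t\le T$, and $v^t=0$ otherwise. Write $S[v]=\langle v,Sv\rangle$. Expanding squares gives

$$\sum_{t\in\mathbb Z}\Big\langle v^t,(I-S)(v^t-v^{t-1})+S\sum_{j=0}^p\big(1-\tfrac j{p+1}\big)v^{t-j}\Big\rangle=\frac12\sum_{t\in\mathbb Z}\Big((I-S)[v^t-v^{t-1}]+S[v^t]+\tfrac1{p+1}S\Big[\sum_{j=0}^pv^{t-j}\Big]\Big).$$

Every term on the right is nonnegative by the restricted bounds. Two of the terms are $(I-S)[v^T]$ and $S[v^T]$, so the right side is at least $\frac12\|v^T\|^2$.

Let $E$ be the largest initial error. On the left, the terms with $t\le0$ total at most $p(p+3)E^2\le4p^2E^2$, by Cauchy–Schwarz on the span of each pair of vectors. By Lemma 5, each term with $1\le t\le T$ is at most $\frac\delta2\|v^t\|^2$. Hence, for every $T$,

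$$\|v^T\|^2\le U_T:=8p^2E^2+\delta\sum_{t=1}^T\|v^t\|^2.$$

Thus $U_T\le U_{T-1}+\delta U_T$, and $\|e^T\|^2\le r^{2T}U_T\le r^TU_0$. ∎

## D Proof of Auxiliary Lemmas

### D.1 Proof of Lemma 1

Suppose the supports agree before time $t$. Linearity and property 2 give $\|z^t-\bar z^t\|\le C'\epsilon_0\rho^t$, with $C'$ independent of $t$. For $\epsilon_0\le c/(4C')$, the gap at time $t$ is still at least $c\rho^t/2$, and $\|z^t\|\le2C\rho^t$. Induction completes the proof. ∎

### D.2 Proof of Lemma 2

Put $g=\rho/r>1$. Define $\xi(j)=g^{-j}\sin j\omega$ for $0\le j<d$, and extend it by $\xi(j+d)=-\xi(j)$. Take $x_l^t=\rho^t\xi(t-l)$. The normalized entry before thresholding, at phase $j$, is

$$z(j)=2g^{-1}\cos\omega\,\xi(j-1)-g^{-2}\xi(j-2).$$

For $2\le j\le d$ this equals $g^{-j}\sin j\omega$. Also $z(1)=g^{-d-1}\sin2\omega=\xi(1)$. For $1\le j<d$,

$$z(j)\ge g^{1-d}\sin\omega>g^{-d}\sin\omega=z(d).$$

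So exactly the entry at phase $d$ is discarded, and property 1 holds.

With the supports prescribed, the coordinates decouple and each is zeroed within $d$ steps. From then on its state is a multiple of its state in the run above. By periodicity, property 2 follows. ∎

### D.3 Proof of Lemma 3

The recursion gives $\sum_t\phi_t(\lambda)w^t=(1-\nu w)/D_\lambda(w)=:F_\lambda(w)$. This function is holomorphic and zero-free in the unit disc. Write $D_\lambda=D_0+\lambda B$, where $D_0=(1-w)(1-\nu w)$ and $B=\eta w(1+\gamma-\gamma w)$. Fix $\lambda_0\in(\mu,L)$ and put $\psi=B/D_{\lambda_0}$.

We claim that $\psi$ is injective in the disc. If $\psi(w)=\psi(w')$ with $w\ne w'$, cross-multiplication gives

$$1-\nu ww'+\gamma(1-w)(1-w')=0.$$

With $\theta=1-\nu$, this is equivalent to

$$\Big(\nu+\frac\theta{1-w}\Big)\Big(\nu+\frac\theta{1-w'}\Big)=\nu-\theta\gamma.$$

Both factors have real part greater than $(1+\nu)/2\ge\sqrt\nu$. A real product of two such numbers exceeds $\nu$, a contradiction.

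A continuous functional on the sequence space acts on holomorphic functions in the disc through their Taylor coefficients. Since $\rho>1$, it is continuous under locally uniform convergence. Suppose it annihilates the given sequences. By continuity it annihilates every $F_\lambda$ with $\lambda\in(\mu,L)$. Differentiating at $\lambda_0$, it annihilates $F_{\lambda_0}\psi^j$ for all $j\ge0$.

The image of $\psi$ is simply connected, so by Runge's theorem these functions have dense span among holomorphic functions in the disc. The functional is therefore zero, and Hahn–Banach gives the claim. ∎

### D.4 Proof of Lemma 4

Let $\bar t=\min\{t,d-t\}$, $b_t=\min\{1,J\bar t/d\}$ and $V_t=b_t^{-1}(\sin\omega_jt)_{J\le j<2J}$. Since $\sin\omega_jt=\sin\omega_j\bar t$, we have $\|V_t\|_\infty\le4\pi$. We also have $\|V_t\|^2\ge c_1J$ for an absolute $c_1>0$. To see this, put $\vartheta=\pi\bar t/d$.

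- If $J\vartheta\le1/4$, each sine is at least $J\vartheta\ge b_t$.
- If $J(\pi/2-\vartheta)\le1/4$, each sine has magnitude at least $\cos1$.
- Otherwise $4\vartheta$ is at distance at least $1/J$ from $2\pi\mathbb Z$. Then $|\sum_j\cos2\omega_j\bar t|\le|\sin2J\vartheta/\sin2\vartheta|\le(1-c')J$ for an absolute $c'>0$, so the squared sines sum to at least $c'J/2$.

Put $\alpha=c_2\sqrt J/d$ and $\alpha_t=\alpha/b_t$, with $c_2$ a small absolute constant. For signs $\chi_t\in\{\pm1\}$, let $S=\sum_t\chi_t\alpha_tV_t$.

The sequences $(\sin\omega_jt)_{0\le t<d}$ are orthogonal, with squared norm $d/2$. So the terms with $b_t=1$ contribute at most $\alpha d$ to $\|S\|$. The other terms contribute at most

$$4\pi\alpha\sqrt J\sum_{b_t<1}b_t^{-1}=O\big(\alpha d\log d/\sqrt J\big)=O(\alpha d).$$

Thus only $O(c_2^2J)$ indices have $|S_j|>1$, whatever the signs. For small $c_2$ it follows that, for every $t$,

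$$\sum_{j:\,|S_j|\le1}V_{t,j}^2\ge c_1J/2,\qquad2\alpha_t\|V_t\|_\infty\le8\pi c_2/\sqrt J\le1.$$

Let $\psi(x)=\sqrt{1+x^2}$. It is convex, $|\psi'|\le1$, and $\psi''\ge1/12$ on $[-2,2]$. Choose the signs to maximize

$$\sum_j\psi(S_j)+\sum_t\chi_t\alpha_ty_t/b_t,$$

and set $\xi_j=\psi'(S_j)$. Flipping $\chi_t$ cannot increase this quantity, so Taylor's formula gives

$$0\ge-2\chi_t\alpha_t\big(\langle\xi,V_t\rangle+y_t/b_t\big)+c_1\alpha_t^2J/12.$$

Hence $|y_t+b_t\langle\xi,V_t\rangle|\ge c_1\alpha J/24$, as required. ∎

### D.5 Proof of Lemma 5

Let $\tau$ be the $k$-th largest magnitude, or singular value, of $z$. Let $\Pi$ project onto the entries outside the support of $x$. For matrices, let it project onto those whose row and column spaces are orthogonal to those of $x$.

Then $\Pi(z-x)=z-x$, and $\Pi(x^*-x)=\Pi x^*$ has sparsity or rank at most $k^*$. So $\langle z-x,x^*-x\rangle\le\tau\sqrt{k^*}\,\|x-x^*\|$. The best $k^*$-term or rank-$k^*$ approximation of $x$ has error at least $\tau\sqrt{k-k^*}$, so $\tau\le\|x-x^*\|/\sqrt{k-k^*}$. ∎
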